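\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,tikz}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\np}{np}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tp}{top}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\para}[1]{\vspace{.2cm}\noindent\emph{#1:}}

\begin{document}
\title{A complete graphical criterion for constant effects in structural
equation models with linear and nonparametric edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
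\maketitle

\begin{abstract}
We study constant causal effects under unmeasured confounding when only part of
the causal system is linear. Each directed edge of a known acyclic directed
mixed graph is declared either linear or nonparametric, in any pattern. We give
a graphical criterion, checkable in polynomial time by bipartite matching, that
divides the linear edges into two classes. If an edge meets the criterion, then
in generic models its coefficient is globally identified and has an integrable
influence function. If it does not, then its coefficient has no influence
function, and hence zero semiparametric information, at every regular model
with generic coefficients. When no node has both a linear parent and a
nonparametric child, the criterion is necessary and sufficient for generically
positive information. For fully linear graphs it reduces to the known criterion
for non-Gaussian errors. For mixed graphs it rests on a generalization of the
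nested Markov constraints, and it identifies effects for which the graph
contains no instrument.
\end{abstract}

\section{Introduction}

Consider a treatment $X$ whose effect on an outcome $Y$ is believed to be
constant, and suppose that the two share unmeasured causes. The usual remedy is
to search the causal graph for a conditional instrumental set (Brito and Pearl,
2002; van der Zander et al., 2015). Henckel et al.\ (2024) show how the graph
can guide the choice among such sets for two-stage least squares when every
structural equation is linear. They ask for extensions to other estimators, to
nonlinear models, and to several treatments and outcomes. All three extensions
depend on one prior question. An analyst may accept that a few effects are
constant, but rarely that all of them are. Given the graph and the list of
effects assumed constant, which of these effects can be estimated by any
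estimating equation at all?

Complete identification theories exist at the two extremes. Without linear
edges there is the theory of Shpitser and Pearl (2006). The equality
constraints are then the nested Markov constraints (Tian and Pearl, 2002;
Richardson et al., 2023), which Evans (2018) proved complete for discrete
variables. With only linear edges, there are sufficient criteria based on
covariances (Foygel et al., 2012; Kumor et al., 2019), and Tramontano et al.\
(2024) give a necessary and sufficient criterion for generic non-Gaussian
errors. Influence functions in the two settings are studied by Nabi et al.\
(2026) and Mareis et al.\ (2026), respectively. Between the extremes there are
methods for particular structures. For example, Robins (1999) estimates direct
effects from independences that hold after reweighting, and Saengkyongam et
al.\ (2022) exploit the full independence of an instrument and a residual. We
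know of no necessary and sufficient criterion for a general mixture of linear
and nonparametric edges.

In this paper we provide one. To every node $y$ we attach a set $K_y$ that can
be computed from the graph in polynomial time. These sets determine a linear
space $\cN$ of changes to the coefficient matrix, and we prove two results
about it. First, the law of a generic model determines the coefficient matrix
up to an element of $\cN$ (Theorem~\ref{thm:id}). This statement is global, and
the competing models need not be smooth or generic. Second, a linear function
of the coefficients has an influence function in generic models if and only if
it vanishes on $\cN$ (Theorem~\ref{thm:if}). The necessity part holds for every
regular choice of the nonparametric components.

The mixed case needs constraints that occur at neither extreme. The nested
Markov calculus can integrate out a variable only when it has no children among
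the variables still in play. Once some edges are linear, a variable can also be
integrated out along an oblique line, on which other variables move so as to
cancel its effect. Whether such a line exists is a matching problem.
Example~\ref{ex:none} uses such a line to identify the effect of a confounded
treatment that has no observed cause.

Several of our tools adapt earlier ideas. The factorization over components is
due to Tian and Pearl (2002). Our cores and linked nodes extend the closures
and dense connections of Shpitser et al.\ (2018). Our frequency sets extend the
parameterizing sets of Evans (2018), and the use of latent signs on a spanning
tree follows Evans (2018, 2021). Integrating over a regressor with large
support is the idea behind the method of Lewbel (2000). The proofs are in the
Appendix.

\section{Preliminaries}

\para{Graphs} We consider an acyclic directed mixed graph on
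$[p]=\{1,\dots,p\}$, numbered so that $u\to v$ implies $u<v$. Every directed
edge is labelled \emph{linear} or \emph{nonparametric}, which splits the
parents of $v$ into $\lin(v)$ and $\np(v)$. Nodes joined by a bidirected edge
are \emph{siblings}. The words \emph{connected} and \emph{component} always
refer to the bidirected edges within a node set. We omit braces around
singletons.

\para{Structural equation model} The real variables $V_1,\dots,V_p$ satisfy
\[
 V_v\leftarrow\sum_{u\in\lin(v)}\lambda_{vu}V_u+R_v .
\]
Given $V_1,\dots,V_{v-1}$ and latent variables $U=(U_1,\dots,U_p)$, the
residual $R_v$ has an arbitrary Lebesgue density
$\kappa_v(r,V_{\np(v)},U_v)$. The vectors $U_A$ and $U_B$ are independent
whenever $A$ and $B$ are disjoint and not joined by a bidirected edge. This is
the independence assumption of Henckel et al.\ (2024); see also Zhao (2025). We
write $\Lambda=(\lambda_{vu})$, and $\mathcal M(\Lambda)$ for the set of laws
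of $V$ that arise in this way. The matrices $\Lambda$, $\Lambda'$ and $\Delta$
always vanish outside the linear edges.

\para{Regular models} Fix smooth positive densities $m_v$ with finite variance
such that each $m_v^{(j)}/m_v$ is bounded and
$m_v(r+t)\le c(1+|t|)^c\,m_v(r)$ for some $c$. Student densities with more than
two degrees of freedom qualify. A model is \emph{regular} if
$\kappa_v=k_vm_v$, where the \emph{kernel} $k_v$ is bounded away from zero, and
$k_v$ and each of its derivatives in $r$ are bounded and are continuous in
$(r,x_{\np(v)})$. For $S\subseteq[p]$ let
\[
 Q_S(r,x)=E\prod_{v\in S}k_v(r_v,x_{\np(v)},U_v),\qquad Q_\emptyset=1 .
\]
Unless $r$ is treated as a separate argument, we put $r_v=R_v(x)$. The density
of $V$ is then $q=Q_{[p]}\prod_vm_v(R_v)$.

\para{Scores and influence functions} A \emph{nuisance score} at a regular
model is the derivative at $t=0$, in supremum norm, of $q^t/q$. Here $q^t$ is a
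path of densities of regular models with the same $\Lambda$ and with $q^0=q$.
The \emph{coefficient score} $\ell_\Delta$ is the derivative of $\log q$ along
$\Lambda+t\Delta$, with the kernels and the law of $U$ held fixed. An
\emph{influence function} for a linear function $\phi(\Lambda)$ is a function
$g$ such that $E\{|g(V)|(1+\|V\|)\}<\infty$ and
\[
 E(g\ell)=0\ \text{ for all nuisance scores }\ell,\qquad
 E(g\ell_\Delta)=\phi(\Delta)\ \text{ for all }\Delta .
\]
We do not require finite variance. The \emph{information} for $\phi$ is the
reciprocal of the infimum of $E(g^2)$ over all influence functions, and is zero
if there are none. Zero information is the standard obstruction to regular
root-$n$ estimation (van der Vaart, 1991).

\para{Linear forms and generic coefficients} We also regard $V_v$ and $R_v$ as
linear forms on $\mathbb R^p$. A \emph{function of} a space of forms is a
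function that depends on $x$ only through those forms. We call $\Lambda$
\emph{generic} if every subfamily of $R_1,\dots,R_p,V_1,\dots,V_p$ has the
largest rank that it attains for any coefficient matrix. The generic matrices
form an open set whose complement is a proper algebraic set.

\section{The graphical criterion}\label{sec:crit}

Let $\Lambda$ be generic. Put $I_v=\spn\{V_u:u\in\np(v)\}$ and
$I_S=\sum_{v\in S}I_v$, and define
\[
 \cE_S=I_S+\spn\{R_u:u\in S\},\qquad
 H_{S,v}=I_S+\spn\{R_u:u\in S\setminus v\}.
\]
The equations of the nodes in $S$ involve only the forms in $\cE_S$.

\begin{definition}
A node $v\in S$ is \emph{free} in $S$ if $R_v\notin H_{S,v}$.
\end{definition}

Thus $v$ is free if its residual can be moved without moving anything else that
enters the equations of $S$. If all edges are nonparametric, the free nodes are
those without children in $S$. If all edges are linear, every node is free.

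\begin{definition}
For nodes $y$ and $z$, let $C_y(z)$ be the union of all connected sets that
contain $y$ and have no free nodes other than $y$ and $z$. We call $C_y=C_y(y)$
the \emph{core} of $y$. We say that $z$ is \emph{linked} to $y$ if
$z\in C_y(z)$.
\end{definition}

\begin{definition}\label{def:abs}
A set $K$ with $C_y\subseteq K\subseteq[y]$ is \emph{absorbing} for $y$ if
every $v\in K$ has two properties: (i) $R_v$ and $I_v$ lie in
$\cE_{C_y}+\spn\{R_u:u\in K\text{ is linked to }y\}$; (ii) every sibling of $v$
is in $K$ or is linked to $y$. Let $K_y$ be the largest absorbing set for $y$.
A linear edge $u\to y$ is \emph{exposed} if
\[
 V_u\notin\cE_{K_y}+\spn\{V_w:w\in\lin(y)\setminus u\}.
\]
\end{definition}

Although they are phrased in terms of spans, these notions are graphical.

\begin{proposition}\label{prop:alg}
Join $R_v$ to the nodes in $v\cup\lin(v)$, and $V_v$ to the node $v$. The rank
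of any family of these forms is the size of a maximum matching of the family
into the nodes. The set $K_y$ exists. This set and the exposed edges into $y$
are the same for all generic $\Lambda$, and they can be found by computing
$O(p^3)$ maximum matchings.
\end{proposition}

For a matrix $\Delta$ write $L_v=\sum_u\Delta_{vu}V_u$, and let
\[
 \cN=\{\Delta: L_y\in\cE_{K_y}\text{ for every }y\}.
\]
An edge $u\to y$ is exposed exactly when $\Delta_{yu}=0$ for all
$\Delta\in\cN$.

\section{Identification and information}\label{sec:main}

\subsection{Rich models}

An instrument is useful only if it is relevant, and our positive results need
an analogous condition. It requires the dependences that the graph permits to
be present at high frequencies, however weakly. Let
$\hat m_v(t)=\int e^{\ii tr}m_v(r)\,dr$ and
$\hat Q_a(\omega)=\int e^{-\ii\omega r_a}Q_{[a]}(r,x)m_a(r_a)\,dr_a$. For a
connected set $C$ with last node $a$, reals $(t_v)_{v\in C\setminus a}$ and
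$\iota\in I_C$, let
\[
 h_{t,\iota}(r,x)=e^{\ii\iota(x)}\prod_{v\in C\setminus a}
 \{e^{\ii t_vr_v}-\hat m_v(t_v)\}.
\]

\begin{definition}\label{def:rich}
A regular model is \emph{rich} if, for every connected $C$ with last node $a$
and every positive integer $N$, there is an integer $\omega>N$ with the
following property. Whenever the $t_v$ and the coefficients of $\iota$ are
multiples of $1/N$ bounded in absolute value by $\omega^2$, there are
$\omega'\in(\omega,\omega+1/N)$ and $c\in\mathbb C$ such that
$c\,\hat Q_a(\omega')-h_{t,\iota}Q_{[a]\setminus C}$ and its first derivatives
in $r$ have supremum norm less than $1/N$.
\end{definition}

Richness does not involve $\Lambda$, and it is generic in the following sense.
Take any admissible law of $U$. Give every bidirected edge an additional
sequence of independent uniform signs, available to both of its endpoints. Let
$\Theta$ be the set of regular kernels that are limits of kernels using
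finitely many signs. Its topology is uniform convergence of the kernels and of
each of their derivatives in $r$. Every regular model belongs to such a space.

\begin{proposition}\label{prop:rich}
The rich models form a dense $G_\delta$ subset of the Baire space $\Theta$.
\end{proposition}

\subsection{Main results}

\begin{theorem}\label{thm:id}
Let $P$ be the law of a rich model with generic coefficient matrix $\Lambda$.
For every $\Lambda'$ such that $P\in\mathcal M(\Lambda')$, we have
$\Lambda'-\Lambda\in\cN$.
\end{theorem}

\begin{theorem}\label{thm:if}
Let $\Lambda$ be generic and let $\phi$ be a linear function of the
coefficients.
\begin{itemize}
\item[(i)] If $\phi$ does not vanish on $\cN$, then it has no influence
function at any regular model with coefficient matrix $\Lambda$.
\item[(ii)] If $\phi$ vanishes on $\cN$, then it has an influence function at
every rich model with coefficient matrix $\Lambda$.
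\item[(iii)] If no node has both a linear parent and a nonparametric child,
then the influence function in (ii) can be chosen with finite variance.
\end{itemize}
\end{theorem}

Taking $\phi(\Lambda)=\lambda_{yu}$ gives a dichotomy for each edge.

\begin{corollary}
Let $\Lambda$ be generic. The coefficient of an exposed edge is globally
identified and has an influence function at every rich model. The coefficient
of any other linear edge has no influence function, and zero information, at
every regular model.
\end{corollary}

The results place no limit on the number of treatments and outcomes. A total
effect along linear paths is a polynomial in $\Lambda$, and
Theorem~\ref{thm:if} applies to its differential. The condition in (iii) covers
linear systems of outcomes driven by treatments and covariates whose own
equations are unrestricted.

\subsection{Examples}

\begin{figure}[t]
\centering
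\begin{tikzpicture}[>=stealth,every node/.style={circle,draw,minimum size=7mm,inner sep=0}]
\node(A) at (0,1.4){$A$};\node(B) at (0,0){$B$};
\node(W) at (1.8,1.4){$W$};\node(X) at (1.8,0){$X$};\node(Y) at (3.6,.7){$Y$};
\draw[->](A)--(W);\draw[->](A)--(X);\draw[->](B)--(W);\draw[->](B)--(X);
\draw[->](W)--(Y);\draw[->](X)--(Y);
\draw[<->](W) to[bend left=40](Y);\draw[<->](X) to[bend right=40](Y);
\node(x) at (6,.2){$X$};\node(y) at (7.8,.2){$Y$};
\node(d) at (9.6,.2){$D$};\node(b) at (7.8,1.5){$B$};
\draw[->](x)--(y);\draw[->](y)--(d);\draw[->](b)--(y);
\draw[<->](x) to[bend left=40](y);\draw[<->](x) to[bend right=30](d);
\end{tikzpicture}
\caption{Graphs for Example~\ref{ex:cov} (left) and Example~\ref{ex:none} (right).}
\label{fig}
\end{figure}

\begin{example}[All edges linear]
Here $C_y=\{y\}$, and the linked nodes are $y$ and its siblings. The set $K_y$
consists of the linked nodes in $[y]$ all of whose siblings are linked. Modulo
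$\cE_{K_y}$, the coordinates of $V_w$ in the basis of residuals are the total
effects on $w$ of the nodes outside $K_y$. Consider the maximum number of
vertex-disjoint directed paths that start outside $K_y$ and end in $\lin(y)$.
By the lemma of Gessel and Viennot (1985), $u\to y$ is exposed exactly when
removing $u$ from the allowed endpoints lowers this number. This is the
criterion of Tramontano et al.\ (2024).
\end{example}

\begin{example}[A confounded covariate]\label{ex:cov}
In the left graph of Figure~\ref{fig}, let $X\to Y$ be linear and let the edges
into $X$ be nonparametric. There is no conditional instrumental set, because
conditioning on $W$ closes one path from $A$ or $B$ to $Y$ and opens another.

If the three remaining directed edges are nonparametric, then $C_Y=\{W,Y\}$ and
$\cE_{C_Y}$ contains $A$ and $B$. Hence $X\in K_Y$, and the effect of $X$ has
zero information. If only $W\to Y$ is made linear, then $K_Y=\{Y\}$ and both
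edges into $Y$ are exposed.

Suppose instead that $W\to Y$ is nonparametric and the edges into $W$ are
linear. Then $C_Y=\{Y\}$, and $\spn\{R_Y,W,R_W,X\}$ contains only one linear
combination of $A$ and $B$. It follows that $K_Y=\{W,Y\}$ and that $X\to Y$ is
exposed. Linearity of the covariate's own equation therefore identifies the
effect of $X$, although the effect of the covariate is unrestricted and
confounded.
\end{example}

\begin{example}[Identification without an instrument]\label{ex:none}
In the right graph of Figure~\ref{fig}, let $Y=\tau X+\gamma B+R_Y$ and let
$Y\to D$ be nonparametric. The treatment is confounded with both $Y$ and $D$,
and it is independent of $B$. It is free in $\{X,Y,D\}$, because
$X\notin\spn\{\tau X+\gamma B,Y,D\}$. So $D$ is not linked to $Y$, the set
$K_Y$ is $\{Y\}$, and $X\to Y$ is exposed. The constraint responsible is that
\[
 \int q(x+t,\,y,\,d\mid b-\tau t/\gamma)\,dt
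\]
is the product of a function of $y-\tau x-\gamma b$ and a function of $(y,d)$.
If $B$ is removed, or if $B\to Y$ is made nonparametric, then $D$ becomes
linked to $Y$ and $\tau$ has zero information.
\end{example}

\section{Discussion}

Our criterion is complete for the existence of influence functions. For a fully
linear graph, an edge that fails it is not identified at all (Tramontano et
al., 2024). We do not prove this stronger statement for mixed graphs.
Inequality constraints may still bound such a coefficient, and we do not
exclude that they determine it irregularly through the tails.

Outside the class in Theorem~\ref{thm:if}(iii), our influence functions involve
integrals along oblique lines. We expect the finiteness of their variance to
depend on tail behaviour, as in Khan and Tamer (2010). Other open problems are
to allow discrete or bounded variables, and to select among the constraints
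used here for efficiency, as Henckel et al.\ (2024) select among conditional
instrumental sets.

\section*{References}
{\small\parindent0pt\parskip2pt
Brito, C. and Pearl, J. (2002). Generalized instrumental variables. \emph{Proc.\ UAI}, 85--93.

Edmonds, J. (1967). Systems of distinct representatives and linear algebra. \emph{J. Res.\ Nat.\ Bur.\ Standards}, 71B:241--245.

Evans, R. J. (2018). Margins of discrete Bayesian networks. \emph{Ann.\ Statist.}, 46:2623--2656.

Evans, R. J. (2021). Dependency in DAG models with hidden variables. arXiv:2106.07523.

Foygel, R., Draisma, J. and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. \emph{Ann.\ Statist.}, 40:1682--1713.

Gessel, I. and Viennot, G. (1985). Binomial determinants, paths, and hook length formulae. \emph{Adv.\ Math.}, 58:300--321.

Henckel, L., Buttensch\"on, M. and Maathuis, M. H. (2024). Graphical tools for selecting conditional instrumental sets. \emph{Biometrika}, 111:771--788.

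Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78:2021--2042.

Kumor, D., Chen, B. and Bareinboim, E. (2019). Efficient identification in linear structural causal models with instrumental cutsets. arXiv:1910.13493.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{J. Econometrics}, 97:145--177.

Mareis, L., Sturma, N. and Drton, M. (2026). Semiparametric inference for half-trek estimators in linear structural equation models. arXiv:2606.26931.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. \emph{Ann.\ Statist.}, 51:334--361.

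Robins, J. M. (1999). Testing and estimation of direct effects by reparameterizing directed acyclic graphs with structural nested models. In \emph{Computation, Causation, and Discovery}. AAAI Press.

Saengkyongam, S., Henckel, L., Pfister, N. and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. \emph{Proc.\ ICML}.

Shpitser, I., Evans, R. J. and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. \emph{Proc.\ UAI}.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{Proc.\ AAAI}.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. \emph{Proc.\ UAI}.

Tramontano, D., Drton, M. and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

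van der Vaart, A. (1991). On differentiable functionals. \emph{Ann.\ Statist.}, 19:178--204.

van der Zander, B., Textor, J. and Li\'skiewicz, M. (2015). Efficiently finding conditional instruments for causal inference. \emph{Proc.\ IJCAI}.

Zhao, Q. (2025). On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.
\par}

\appendix
\section{Preparatory results}

\subsection{Reductions and frequencies}

A \emph{system} is a family of forms $R_v$ and subspaces $I_v$ such that
$R_v-V_v$ and $I_v$ lie in $\spn\{V_1,\dots,V_{v-1}\}$. The spaces $\cE_S$ and
$H_{S,v}$, free nodes, and the sets $C_y(z)$ are defined for any system. An
element of a subspace is \emph{typical} if it avoids the finitely many proper
subspaces that occur in the argument at hand. The \emph{last index} of a nonzero
form is the largest $v$ for which $V_v$ has a nonzero coefficient. For
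connected $C$ let
\[
 \cF_C=\Big\{\sum_{v\in C}s_vR_v+\iota:\ \text{all }s_v\ne0,\ \iota\in I_C\Big\},
 \qquad \cF=\bigcup_C\cF_C .
\]
Every element of $\cF_C$ has last index $\max C$.

A \emph{reduction} with \emph{anchor} $a$ is a sequence $D_0,\dots,D_k$ built
as follows. The set $D_0$ is the component of $a$ in $[a]$. Step $i\ge1$
\emph{deletes} a node $v_i\ne a$ that is free in $D_{i-1}$, and $D_i$ is the
component of $a$ in $D_{i-1}\setminus v_i$. The nodes of $B_0=[a]\setminus D_0$
and $B_i=D_{i-1}\setminus(D_i\cup v_i)$ are \emph{lost}. With
$H_0=\spn\{V_1,\dots,V_a\}$ and $H_i=H_{D_{i-1},v_i}$, we have
\[
 H_0\supseteq\cE_{D_0}\supset H_1\supseteq\cE_{D_1}\supset\cdots,
\]
and $H_i$ is a hyperplane of $\cE_{D_{i-1}}$. Step $i$ is \emph{strict} if
$H_i\ne\cE_{D_i}$. A set that occurs in a reduction is \emph{intrinsic}. Three
facts follow directly from the definitions.

\begin{itemize}
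\item[(F1)] The last node of a set is free in it. A node that is free in $S$ is
free in every subset containing it. Hence deleting a free node of $S$ leaves a
subset $C$ intact unless that node is free in $C$.
\item[(F2)] If $v$ is free in $S$, then $R_v$ has the same coefficient in all
expressions of $\xi\in\cE_S$ as $\sum_{u\in S}s_uR_u+\iota$. This coefficient is
zero exactly when $\xi\in H_{S,v}$.
\item[(F3)] Let $v$ be free in $D_j$ and not deleted later. Then $R_v\in H_i$
for all $i>j$ up to and including the first strict step after $j$. Indeed $v$
can be lost only in a strict step, because $R_v\notin\cE_D$ for
$D\subseteq D_j\setminus v$.
\end{itemize}

\begin{lemma}\label{lem:mem}
(i) Let $\xi\in\cF_C$ have last index $a$. If $\xi\in H_k$ for a reduction with
anchor $a$, then $C\subseteq D_k$, and so $\xi\in\cE_{D_k}$.
(ii) Every $\xi\in\cE_C$ has expressions in which the coefficients of all
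non-free nodes of $C$ are arbitrarily large in absolute value. In particular,
if $C$ is connected and $\xi\notin H_{C,v}$ for every free $v$, then
$\xi\in\cF_C$.
\end{lemma}

\begin{proof}
(i) We have $a\in C\subseteq D_0$. If $C\subseteq D_{i-1}$, then $\xi\in H_i$
and (F2) give $v_i\notin C$. So $C\subseteq D_i$.
(ii) On the space $\{s:\sum_{v\in C}s_vR_v\in I_C\}$, the coordinate $s_v$
vanishes identically exactly when $v$ is free. Add a large multiple of a
typical element of this space.
\end{proof}

Let $D$ be intrinsic and let $\xi\in\cE_D$ have last index $\max D$. To
\emph{follow} $\xi$ from $D$ is to continue the reduction, deleting free nodes
whose coefficient in $\xi$ is zero, for as long as $\xi$ lies in the span of the
current set. By Lemma~\ref{lem:mem} there are two outcomes. Either $\xi$ leaves
the span in a strict step, and $\xi\notin\cF$. Or the process stops at a set
$C$ with $\xi\in\cF_C$.

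\begin{lemma}\label{lem:intr}
Let $S$ be intrinsic. (i) If $v$ is free in $S$, the components of
$S\setminus v$ are intrinsic. So are the components of $S\cap[b]$ for any $b$.
(ii) An intrinsic set $S'$ that contains all free nodes of $S$ contains $S$.
\end{lemma}

\begin{proof}
(i) Let $C$ be a component of $S\setminus v$. With anchor $\max C$, repeat the
deletions that led to $S$ and then delete $v$, skipping nodes that are already
absent. By (F1) this is a reduction. It ends at a connected subset of
$S\setminus v$ containing $C$, hence at $C$. The second claim follows by
deleting last nodes repeatedly.
(ii) The set $S$ is connected, meets $S'$, and has $\max S\le\max S'$. So it
lies in the first set of a reduction to $S'$. No free node of $S$ is deleted, so
by (F1) it lies in every later set.
\end{proof}

\subsection{Integration identities}

For any model let $q_S=E\prod_{v\in S}\kappa_v(R_v,V_{\np(v)},U_v)$, where the
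expectation is over $U$. This is a function of $\cE_S$. It is a probability
density in $x_S$, so it is finite almost everywhere, and $q_{[a]}$ is the
density of $V_{[a]}$. A \emph{direction} for a free node $v$ of $S$ is a vector
$e$ with $R_v(e)=1$ on which $H_{S,v}$ vanishes. Tonelli's theorem and the
independence assumption give
\begin{equation}\label{eq:basic}
 \int q_S(x+te)\,dt=q_{S\setminus v}(x),\qquad q_{D\cup B}=q_Dq_B ,
\end{equation}
the latter for disjoint $D$ and $B$ not joined by a bidirected edge.

Suppose that $q_{[a]}>0$ almost everywhere. Take a reduction with anchor $a$
and directions $e_1,\dots,e_k\in\mathbb R^a$. By \eqref{eq:basic} and induction,
all $q_{D_i}$ and $q_{B_i}$ are positive almost everywhere. For almost every
$x\in\mathbb R^a$,
\begin{equation}\label{eq:red}
 q_{D_k}(x)=\int_{\mathbb R^k}q_{[a]}(x^0)\,\pi(x,t)\,dt,\qquad
 x^i=x+\sum_{j>i}t_je_j,\qquad \pi(x,t)=\prod_{i=0}^k\frac1{q_{B_i}(x^i)} .
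\end{equation}
The weight $\pi$ does not depend on $x_a$, and $R_a(x^0)=R_a(x)$.

For a regular model we also use the operator
\[
 J_vf(x)=\int f\big(x+\{t-R_v(x)\}e\big)\,m_v(t)\,dt .
\]
It preserves bounded continuous functions. On functions of $\cE_S$ it does not
depend on the choice of $e$, and it yields functions of $H_{S,v}$. Functions of
$H_{S,v}$ factor out of it. The operators for distinct free nodes of $S$
commute, and $J_vQ_C=Q_{C\setminus v}$ for $C\subseteq S$. The factorization in
\eqref{eq:basic} also holds for $Q$.

\begin{lemma}\label{lem:signs}
Take a regular model and a connected set $C$. For $v\in C$ and finitely many
$l$, let $d_{v,l}(r,x_{\np(v)})$ be real functions with $\int d_{v,l}m_v\,dr=0$
that are bounded and continuous together with each derivative in $r$. For small
$\eta$ there is a regular model in which each $Q_S$ with $S\supseteq C$ is
replaced by
\[
 Q_S+\eta^{|C|}\sum_l\prod_{v\in C}d_{v,l}\;Q_{S\setminus C}.
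\]
Its kernels outside $C$ are unchanged, and the others converge to the original
kernels as $\eta\to0$.
\end{lemma}

\begin{proof}
Choose a bidirected spanning tree of $C$. For each $l$, put a new independent
uniform sign on each tree edge, and let $\sigma_{v,l}$ be the product of the
signs at $v$. This preserves the independence assumption. Replace $k_v$ by
$k_v+\eta\sum_l\sigma_{v,l}d_{v,l}$ and expand the product over $S$. A term
survives averaging over the signs only if, for each $l$, the nodes that
contribute $d_{v,l}$ include both endpoints of every tree edge or neither. These
nodes therefore form either $C$ or the empty set.
\end{proof}

\section{Proofs for Section \ref{sec:crit}}

\subsection{Proof of Proposition \ref{prop:alg}}

Multiply each form by its own indeterminate. The nonzero entries of the
coefficient matrix become algebraically independent, and the rank of such a
matrix is the size of a maximum matching (Edmonds, 1967).

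By (F1), the set $C_y(z)$ has no free nodes other than $y$ and $z$. To compute
it, start from the component of $y$ in $[p]$. Repeatedly delete a free node
other than $y$ and $z$, and keep the component of $y$. By (F1) the current set
always contains $C_y(z)$, and at termination it equals $C_y(z)$. For all $z$
together this takes $O(p^3)$ rank computations.

The core lies in $[y]$ by (F1). Every sibling $z$ of the core is linked, as the
set $C_y\cup z$ shows. So the core is absorbing. Now start from $K=[y]$ and
repeatedly remove a node that violates Definition~\ref{def:abs}. Both conditions
are monotone in $K$, so no member of an absorbing set is removed. The result is
the largest absorbing set. Every test, including the test for exposure, compares
ranks of the stated kind. \qed

\subsection{The meaning of the criterion}

Fix a generic $\Lambda$. We will use one more fact.
\begin{itemize}
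\item[(G)] Let a space be spanned by some forms $V_u$ and some forms $R_u$ with
$u\ne v$. If it contains $R_v$, then it contains $V_u$ for all $u\in\lin(v)$.
\end{itemize}
Otherwise a change in row $v$ of $\Lambda$ would increase a rank.

Given $\Delta$, we compare three systems. The \emph{original} system is
$(R_v,I_v)$. The \emph{shifted} system is $(R_v-L_v,I_v)$; it belongs to
$\Lambda+\Delta$ and is marked by primes. The \emph{enlarged} system is
$(R_v,I_v+\mathbb RL_v)$ and is marked by $+$. Its spaces $\cE^+_S$,
$H^+_{S,v}$ and sets $\cF^+_C$ contain those of the other two systems, and a
$+$-reduction is a reduction in both of them.

For a $+$-intrinsic set $S$, let $T_S$ be its set of $+$-free nodes. Continue
the reduction from $S$ in the original system, deleting no node of $T_S$. We
call the continuation a \emph{gap} if its last step, and no other, is strict.
For a gap $\sigma$, let $H_\sigma$ be the hyperplane of its last step. Then
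$\dim H_\sigma=\dim\cE_S-|\sigma|$, where $|\sigma|$ is the number of steps.

\begin{lemma}\label{lem:gap}
We have $\cF^+=\cF$ if and only if every $+$-intrinsic set $S$ satisfies
$\cE_S^+=\cE_S$ and has no gap.
\end{lemma}

\begin{proof}
Let $\cF^+=\cF$. A typical $\xi\in\cE_S^+$ lies in $\cF^+_S$, and hence in some
$\cF_C\subseteq\cF_C^+$. Lemma~\ref{lem:mem}(i) for the enlarged system gives
$C\subseteq S$. Thus $\cE_S^+=\cE_S$. Now suppose that $\sigma$ is a gap. By
(F3), $R_t\in H_\sigma$ for all $t\in T_S$. A typical $\xi\in H_\sigma$
therefore lies in $\cF_S^+$ by Lemma~\ref{lem:mem}(ii). It does not lie in
$\cF$ by Lemma~\ref{lem:mem}(i), a contradiction.

Conversely, follow $\xi\in\cF^+$ in the enlarged system to a set $S$ with
$\xi\in\cF^+_S$. Then follow it from $S$ in the original system. No node of
$T_S$ is deleted, so no step is strict, and $\xi\in\cF$.
\end{proof}

\begin{lemma}\label{lem:abs}
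Suppose that $\Delta$ vanishes outside row $y$. Then $\cF^+=\cF$ if and only if
$L_y\in\cE_{K_y}$.
\end{lemma}

\begin{proof}
\emph{Sufficiency.} Let $K=K_y$ and $\xi\in\cF_C^+$, with nonzero coefficients
$s_v$. We may assume that $y\in C$. The terms of $\xi$ that belong to $C\cap K$,
including the multiple of $L_y$, sum to an element of $\cE_K$. By
Definition~\ref{def:abs}(i), this element equals $\xi_0+\sum_vb_vR_v$, where
$\xi_0\in\cE_{C_y}$ and the sum runs over linked nodes of $K\setminus C_y$.
Since $K\subseteq[y]$, the coefficient of $R_y$ in $\xi_0$ is $s_y$.

Let $Z$ consist of the nodes with $b_v\ne0$ and the linked nodes of
$C\setminus K$. Put
\[
 C^*=C_y\cup(C\setminus K)\cup\bigcup_{z\in Z}C_y(z).
\]
Each component of $C\setminus K$ contains a sibling of a node of $K$, and this
sibling is linked by Definition~\ref{def:abs}(ii). So $C^*$ is connected. By
(F1) its free nodes lie in $y\cup Z\cup(C\setminus K)$. All of these have
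nonzero coefficients in our new expression for $\xi\in\cE_{C^*}$. Hence
$\xi\in\cF_{C^*}$ by Lemma~\ref{lem:mem}(ii).

\emph{Necessity.} Let $K$ be the core of $y$ in the enlarged system. It is
$+$-intrinsic, being the end of any maximal $+$-reduction with anchor $y$. Also
$C_y\subseteq K\subseteq[y]$ and $T_K=\{y\}$. By Lemma~\ref{lem:gap},
$L_y\in\cE_K$, and no continuation from $K$ has a strict step. It suffices to
show that $K$ is absorbing.

Continue from $K$ until only $y$ is free. The continuation ends at $C_y$, so
$\cE_K$ is spanned by $\cE_{C_y}$ and the residuals of the deleted nodes.
Suppose that $v$ is deleted from the set $D$. Continue from $D$ in a second way,
deleting free nodes other than $y$ and $v$ for as long as possible. By (F3), $v$
is never lost. So $v$ is linked to $y$, which proves property (i).

For property (ii), let $z\notin K$ be a sibling of a node of $K$, and suppose
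that $z$ is not linked. The set $S=C_y^+(z)$ contains $K\cup z$. It is
$+$-intrinsic, with anchor $\max(y,z)$. We have $T_S\subseteq\{y,z\}$, and
$z\in T_S$ because $S\not\subseteq K$. Continue from $S$ in the original system,
deleting free nodes other than $y$ and $z$. Since $z$ is not linked, one of
these two nodes is eventually lost, leaving a set $D$. This step is not strict.
By (F3) the lost node is $y$, and $R_y\in\cE_D$. By (G),
$L_y\in\cE_D\subseteq H_{S,v}$, where $v$ is the first node deleted from $S$.
Then $H^+_{S,v}=H_{S,v}$, so $v\in T_S$. This is a contradiction.
\end{proof}

Enlarging several rows only increases $\cF^+$. Lemma~\ref{lem:abs} therefore
shows that
\begin{equation}\label{eq:notN}
 \Delta\notin\cN\quad\Longrightarrow\quad\cF^+\ne\cF .
\end{equation}

For a gap $\sigma$ of $S$, let $\tp(\sigma)$ be the largest node that is deleted
by $\sigma$ and is free in $S$. It exists because the first deleted node is free
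in $S$.

\begin{lemma}\label{lem:top}
Suppose that $\cE_S^+=\cE_S$ for all $+$-intrinsic $S$. Let $\sigma$ be a gap of
$S$ and let $w=\tp(\sigma)$. Then $L_u\in H_{S,w}$ for every non-free node $u$
of $S$. Moreover, there is a free node $v>w$ of $S$ with $L_v\notin H_{S,w}$ and
$R_v\in H_\sigma$.
\end{lemma}

\begin{proof}
If $u$ is not free, then $R_u\in H_{S,u}$. An expression witnessing this cannot
involve $R_w$, because $w$ is free. So (G) gives $L_u\in H_{S,w}$.

Since $w\notin T_S$, some $v\in S$ has $L_v\notin H_{S,w}$, and $v$ is free by
the first part. The component $C$ of $v$ in $S\cap[v]$ is $+$-intrinsic by
Lemma~\ref{lem:intr}, so $L_v\in\cE_C$. As $L_v$ does not involve $V_v$, it lies
in $H_{C,v}$. This space is contained in $H_{S,w}$ unless $w<v$. Hence $w<v$, so
$\sigma$ does not delete $v$, and $R_v\in H_\sigma$ by (F3).
\end{proof}

The next lemma is the combinatorial part of global identification. It does not
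assume that $\Lambda+\Delta$ is generic.

\begin{lemma}\label{lem:global}
If $\cF\subseteq\cF'$, then $\Delta\in\cN$.
\end{lemma}

\begin{proof}
By \eqref{eq:notN}, it suffices to verify the conditions of
Lemma~\ref{lem:gap}. Since $\Lambda$ is generic,
$\dim\cE'_D\le\dim\cE_D$ and $\dim H'_{D,v}\le\dim H_{D,v}$ for all $D$ and $v$.

Let $S$ be $+$-intrinsic. A typical $\xi\in\cE_S$ lies in $\cF$, hence in some
$\cF'_C\subseteq\cF_C^+$, and $C\subseteq S$ by Lemma~\ref{lem:mem}(i). So
$\cE_S\subseteq\cE'_S$, and the dimension bound gives
$\cE_S=\cE'_S=\cE_S^+$. It also shows that every free node of $S$ is free in the
shifted system.

Suppose that $S$ has a gap. Among its shortest gaps choose $\sigma$ with the
smallest $\tp(\sigma)$. Carry out the deletions of $\sigma$ in the shifted
system. Until a strict step occurs, the spans of the current set in the two
systems have equal dimension, so the next node of $\sigma$ is free in the
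shifted system too. By the dimension bound, a strict step does occur, at some
step $j\le|\sigma|$. Let $H'$ be the hyperplane of the first one, so that
$\dim H'=\dim\cE_S-j$. By (F3),
\begin{equation}\label{eq:kept}
 R'_v\in H'\quad\text{for every free node $v$ of $S$ that $\sigma$ does not delete.}
\end{equation}

Let $\xi\in H'$ be typical. By \eqref{eq:kept}, $\xi\notin H^+_{S,t}$ for
$t\in T_S$. By Lemma~\ref{lem:mem}(i), $\xi\notin\cF'$, and so $\xi\notin\cF$.
Following $\xi$ from $S$ in the original system therefore produces a gap $\rho$
with $\xi\in H_\rho$. As $\xi$ is typical, $H'\subseteq H_\rho$. Thus
$|\rho|\le j\le|\sigma|$. It follows that $\rho$ is a shortest gap and that
$H'=H_\rho$.

Apply Lemma~\ref{lem:top} to $\rho$ and $w=\tp(\rho)$. It gives a free node
$v>w$ with $R_v\in H_\rho$ and $L_v\notin H_{S,w}\supseteq H_\rho$. Then
$R'_v\notin H'$, so $\sigma$ deletes $v$ by \eqref{eq:kept}. Hence
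$\tp(\sigma)>\tp(\rho)$, contrary to the choice of $\sigma$.
\end{proof}

We also need a first-order version.

\begin{lemma}\label{lem:wit}
If $\Delta\notin\cN$, there is a $+$-intrinsic set $S$, with last node $a$, for
which one of the following holds.
\begin{itemize}
\item[(a)] Some $v\in S$ has $L_v\notin\cE_S$, while $\cE_D^+=\cE_D$ for all
earlier sets $D$ in a $+$-reduction to $S$.
\item[(b)] We have $\cE_D^+=\cE_D$ for all $+$-intrinsic $D$, and $S$ has a gap
$\sigma$ ending at a set $D^*$. With $w=\tp(\sigma)$, there are a connected set
$C\subseteq S$ containing $a$ and $w$, and a form
\[
 \xi=\sum_{u\in C\setminus w}s_uR_u+\iota\ \in\ H_\sigma\setminus\cE_{D^*},
 \qquad s_u\ne0,\quad s_a=1,\quad \iota\in I_C,
\]
such that $\sum_{u\in C\setminus w}s_uL_u\notin H_{S,w}$.
\end{itemize}
\end{lemma}

\begin{proof}
If (a) holds for no $S$, then \eqref{eq:notN} and Lemma~\ref{lem:gap} give a set
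$S$ with a gap. Let $\sigma$ be a shortest gap of $S$. Follow a typical element
of $H^*=H_\sigma\oplus\mathbb RR_w$ from $S$. No node of $T_S$ is deleted, by
(F3). No step is strict, since that would produce a shorter gap. So we stop at a
set $C$ with $H^*\subseteq\cE_C$ and $H^*\not\subseteq H_{C,u}$ for every free
$u$ of $C$. Since $w$ is free in $S$, we have $w\in C$. For free $u\ne w$ we have
$R_w\in H_{C,u}$, and so $H_\sigma\not\subseteq H_{C,u}$. By (F2) and
Lemma~\ref{lem:mem}(ii), a typical $\xi\in H_\sigma$ has the stated form after
scaling.

For each free node $u$ of $S$, let $e_u$ be a direction for $u$ in $S$. The
coefficient of $R_u$ in $\xi$ is $\xi(e_u)$. By Lemma~\ref{lem:top},
\[
 \sum_{u\in C\setminus w}s_uL_u(e_w)=\sum_{u\text{ free in }S}\xi(e_u)L_u(e_w).
\]
The right side is linear in $\xi\in H_\sigma$, and it is nonzero at the form
$\xi=R_v$ provided by that lemma. So it is nonzero for typical $\xi$.
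\end{proof}

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Proposition \ref{prop:rich}}

The space $\Theta$ is an open subset of a closed affine subspace of a Fr\'echet
space, so it is a Baire space. For fixed $C$ and $N$, the condition in
Definition~\ref{def:rich} is open. We show that it is dense, starting from
kernels that use finitely many signs.

Let $\chi$ be a real even Schwartz function whose Fourier transform equals one
on $[-1,1]$ and vanishes outside $[-2,2]$. For an integer $\omega>\max(N,2)$ put
$\chi_\omega(r)=2\chi(r)\cos(\omega r)$, and replace $\kappa_a$ by
$\kappa_a-\kappa_a*\chi_\omega$. This preserves the integral of $\kappa_a$ and
makes its Fourier transform vanish on $[\omega-1,\omega+1]$. Integration by
parts and the conditions on $m_a$ show that $k_a$ and each of its derivatives
change by $O(1/\omega)$. Fix a large $\omega$.

Index the finitely many pairs $(t,\iota)$ of Definition~\ref{def:rich} by $j$,
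and choose distinct $\omega_j\in(\omega,\omega+1/N)$. Splitting each factor into
real and imaginary parts, write the $j$th function $h_{t,\iota}$ as
\[
 h_j=\sum_l\gamma_{jl}\,g_{jl}(x_{\np(a)})\prod_{v\in C\setminus a}d_{v,jl},
\]
with $\gamma_{jl}\in\mathbb C$, real $g_{jl}$, and $d_{v,jl}$ as in
Lemma~\ref{lem:signs}. Put
$d_{a,jl}=g_{jl}\operatorname{Re}(\gamma_{jl}e^{\ii\omega_jr})\chi(\delta r)/m_a(r)$.
For small $\delta>0$, the Fourier transform of $d_{a,jl}m_a$ equals
$\gamma_{jl}g_{jl}/(2\delta)$ at $\omega_j$. It vanishes at zero and at the other
$\omega_{j'}$. Applying Lemma~\ref{lem:signs} with unused signs gives
\[
 \hat Q_a(\omega_j)=\frac{\eta^{|C|}}{2\delta}\,h_j\,Q_{[a]\setminus C}
\]
for all $j$, with $\eta>0$ arbitrarily small. This proves density. There are
countably many pairs $(C,N)$, so the claim follows. \qed

\medskip
We use richness only through the following consequence.

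\begin{lemma}\label{lem:limit}
Take a rich model and a connected set $C$ with last node $a$. Let
$\xi=\sum_{v\in C}s_vR_v+\iota$, with $\iota\in I_C$ and $s_a=1$, and put
$s_v=0$ outside $C$. If $s_v\neq0$ for all $v\in C$, let $d=1$. If exactly one
$w\in C$ has $s_w=0$, let $d=e^{\ii uR_w}-\hat m_w(u)$ for some real $u$. In
either case there are $\omega_N\to\infty$ and $c_N\in\mathbb C$ such that, for
all $v<a$,
\[
 c_Ne^{-\ii\omega_N(\xi-R_a)}\hat Q_a(\omega_N)\to d\,Q_{[a]\setminus C},\qquad
 c_Ne^{-\ii\omega_N(\xi-R_a)}\frac{\partial_{r_v}\hat Q_a(\omega_N)}{\ii\omega_N}
 \to s_v\,d\,Q_{[a]\setminus C}.
\]
Both sequences are uniformly bounded and converge pointwise in $x$.
\end{lemma}

\begin{proof}
For each large $N$, apply Definition~\ref{def:rich} to the grid point nearest to
$(\omega s,\omega\iota)$, except that $t_w$ is taken nearest to $u$. Let
$\omega_N$ be the resulting $\omega'$. The rounding errors, and the difference
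between $\omega$ and $\omega_N$, contribute unimodular factors that tend to one
pointwise. If $s_v\ne0$, then $\hat m_v(t_v)\to0$ by the Riemann--Lebesgue
lemma. Finally, $t_v/\omega_N\to s_v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Suppose that $P\in\mathcal M(\Lambda')$ and $\Lambda'-\Lambda\notin\cN$. By
Lemma~\ref{lem:global} there is a form $\xi\in\cF_C\setminus\cF'$. Let
$a=\max C$, and scale $\xi$ so that $s_a=1$. Either $\xi\notin\cE'_{D_0}$, or we
can follow $\xi$ in the shifted system. In both cases we obtain a reduction in
that system with $\xi\in H'_k\setminus\cE'_{D_k}$. Choose $e\in\mathbb R^a$ with
$\xi(e)=1$ on which $\cE'_{D_k}$ vanishes. The form $\zeta=\xi-R'_a$ vanishes on
the directions $e_1,\dots,e_k$, and $\zeta(e)=1$.

Apply \eqref{eq:red} to the competing model, whose marginal density on $[a]$ is
the true $q_{[a]}$. Use the coordinates $z=x_{[a-1]}$ and $\rho=R'_a(x)$. The
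vectors $e,e_1,\dots,e_k$ leave $\rho$ fixed, and we let them act on $z$. Define
the positive measure
\begin{equation}\label{eq:nu}
 \nu_z(dt)=\prod_{v<a}m_v\{R_v(x^0)\}\;\pi(x,t)\,dt .
\end{equation}
Integrating \eqref{eq:red} over $\rho$ gives
$\int Q_{[a-1]}(x^0)\,\nu_z(dt)=q'_{D_k\setminus a}(z)$. So $\nu_z$ is finite and
nonzero for almost every $z$. We need no other property of the competing model's
weights.

Let $G(\omega,z)=\int e^{-\ii\omega\rho}q'_{D_k}\,d\rho$. By Fubini's theorem,
\[
 G(\omega,z)=\int\big\{e^{\ii\omega(R_a-R'_a)}\hat Q_a(\omega)\big\}(x^0)\,\nu_z(dt).
\]
Since $\zeta(x^0)=\zeta(z)$, Lemma~\ref{lem:limit} and dominated convergence
give
\begin{equation}\label{eq:alpha}
 \alpha_N(z):=c_Ne^{-\ii\omega_N\zeta(z)}G(\omega_N,z)\ \longrightarrow\
 \alpha(z):=\int Q_{[a]\setminus C}(x^0)\,\nu_z(dt)>0
\end{equation}
for almost every $z$.

On the other hand, $q'_{D_k}$ is a function of $\cE'_{D_k}$, so it is invariant
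under translation along $e$. Hence
$\alpha_N(z)=e^{\ii\omega_N\tau}\alpha_N(z+\tau e)$. Fix $z$ such that
\eqref{eq:alpha} holds at $z$ and at $z+\tau e$ for almost every $\tau$. Then
$e^{\ii\omega_N\tau}$ converges for almost every $\tau$. The limit has modulus
one, which contradicts the Riemann--Lebesgue lemma. \qed

\subsection{Proof of Theorem \ref{thm:if}}

Let $\mathcal B$ be the space of measurable functions bounded by a multiple of
$1+\|x\|$, modulo null sets. We give it the weak$^*$ topology as the dual of
$L^1\{(1+\|x\|)\,dP\}$. Pointwise convergence that is dominated by a multiple of
$1+\|x\|$ implies convergence in this topology. Let $\cT$ be the closed span of
the nuisance scores. The coefficient scores also lie in $\mathcal B$, since
\begin{equation}\label{eq:score}
 \ell_\Delta=-\sum_y\frac{L_y}{Q_{[p]}}\,E\Big(\psi_y\prod_{v\ne y}k_v\Big),
 \qquad\psi_y=\frac{\partial_r(k_ym_y)}{m_y}.
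\end{equation}
The coefficient scores form a finite-dimensional space. By the Hahn--Banach
theorem, $\phi$ therefore has an influence function if and only if
$\phi(\Delta)=0$ whenever $\ell_\Delta\in\cT$. Parts (i) and (ii) thus follow
from Lemmas~\ref{lem:neg} and~\ref{lem:pos} below. Part (iii) follows in the
same way from the last claim of Lemma~\ref{lem:pos}, with $L^2(P)$ in place of
$\mathcal B$. \qed

\medskip
We call $g$ \emph{centred for} a connected set $C$ if it is a real bounded
continuous function of $\cE_C$ and $J_vg=0$ for every free node $v$ of $C$.

\begin{lemma}\label{lem:tangent}
If $g$ is centred for $C$, then $gQ_{[p]\setminus C}/Q_{[p]}\in\cT$.
\end{lemma}

\begin{proof}
If $g=\prod_{v\in C}d_v$ is a product as in Lemma~\ref{lem:signs}, that lemma
gives a regular path $Q_{[p]}+t\,gQ_{[p]\setminus C}$. For negative $t$ we change
the sign of one factor. So the claim holds for such products.

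In general, $g=\Pi g$, where $\Pi=\prod_{v\text{ free}}(1-J_v)$. A bounded
continuous function of $\cE_C$ is a bounded pointwise limit of trigonometric
polynomials with frequencies in $\cE_C$, and $\Pi$ preserves such limits. It
therefore suffices to treat the real and imaginary parts of $\Pi e^{\ii\xi}$ for
$\xi=\sum s_vR_v+\iota\in\cE_C$. We have
\[
 \Pi e^{\ii\xi}=e^{\ii\iota}\prod_{v\text{ free}}\{e^{\ii s_vR_v}-\hat m_v(s_v)\}
 \prod_{v\text{ not free}}e^{\ii s_vR_v}.
\]
By Lemma~\ref{lem:mem}(ii), we may let $|s_v|\to\infty$ for all non-free $v$
while keeping $\xi$ fixed. Then $\hat m_v(s_v)\to0$ for these nodes. So
$\Pi e^{\ii\xi}$ is a uniform limit of functions
$e^{\ii\iota}\prod_{v\in C}\{e^{\ii s_vR_v}-\hat m_v(s_v)\}$. Their real and
imaginary parts are sums of products of the first kind.
\end{proof}

\begin{lemma}\label{lem:expand}
Let $D$ be intrinsic, and let $T$ be a set of its free nodes that includes the
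anchor. Suppose that no continuation from $D$ that deletes no node of $T$ has a
strict step. Let $f$ be a real bounded continuous function of $\cE_D$ with
$J_tf=0$ for all $t\in T$. Then
\[
 f=\sum_Cg_CQ_{D\setminus C},
\]
where the sum runs over connected sets with $T\subseteq C\subseteq D$, and $g_C$
is centred for $C$.
\end{lemma}

\begin{proof}
We use induction on $|D|$, and then on the number of free nodes outside $T$. If
there are none, take $g_D=f$.

Otherwise delete a free node $v\notin T$, obtaining the set $D_1$ and the lost
set $B$. The step is not strict. Hence $T\subseteq D_1$, and $f_1=J_vf/Q_B$ is a
function of $H_{D,v}=\cE_{D_1}$. Also $J_tf_1=0$ for $t\in T$, because $J_t$
commutes with $J_v$ and $Q_B$ factors out. By induction,
$f_1=\sum_Cg_CQ_{D_1\setminus C}$ with $T\subseteq C\subseteq D_1$.

Put $f_2=\sum_Cg_CQ_{D\setminus C}$. Then $J_tf_2=0$ for $t\in T$, and
$J_vf_2=f_1Q_B=J_vf$. Now apply the induction hypothesis to $f-f_2$ and
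$T\cup v$.
\end{proof}

\begin{lemma}\label{lem:neg}
If $\Delta\in\cN$, then $\ell_\Delta\in\cT$ at every regular model.
\end{lemma}

\begin{proof}
By linearity we may assume that $\Delta$ vanishes outside one row $y$. By
Lemmas~\ref{lem:abs} and~\ref{lem:gap}, every $+$-intrinsic $S$ has
$\cE^+_S=\cE_S$ and no gap. Let $\varphi$ be bounded and continuous. Define
\[
 f_S=\varphi(L_y)\,E\Big(\psi_y\prod_{v\in S\setminus y}k_v\Big)\quad(y\in S),
 \qquad f_S=0\quad(y\notin S).
\]
By \eqref{eq:score} and truncation of $L_y$, it suffices to show that
$f_{[p]}/Q_{[p]}\in\cT$.

Since $\int\psi_ym_y\,dr=0$, the family $(f_S)$ has three properties. First,
$f_S$ is a bounded continuous function of $\cE_S^+$. Second,
$J_vf_S=f_{S\setminus v}$ whenever $v$ is $+$-free in $S$, using a direction of
the enlarged system. Third, $f_S=\sum_Df_DQ_{S\setminus D}$, where $D$ runs over
the components of $S$.

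If $g$ is centred for $C$, consider the family that equals $gQ_{S\setminus C}$
for $S\supseteq C$ and zero otherwise. It has the same three properties. We
subtract finitely many such families from $(f_S)$ so as to make $f_S=0$ for
every $+$-intrinsic $S$.

Treat these sets in order of increasing size. When $S$ is reached, the second and
third properties and Lemma~\ref{lem:intr}(i) give $J_tf_S=0$ for all
$t\in T_S$. Lemma~\ref{lem:expand} yields $f_S=\sum_Cg_CQ_{S\setminus C}$ with
$T_S\subseteq C\subseteq S$. Subtract the corresponding families. This makes
$f_S$ zero. It affects another $+$-intrinsic set $S'$ only if
$T_S\subseteq S'$. Then $S\subseteq S'$ by Lemma~\ref{lem:intr}(ii), so no
earlier set is affected.

The components of $[p]$ are $+$-intrinsic, so at the end $f_{[p]}=0$. The
original $f_{[p]}$ is therefore a finite sum of terms $g_CQ_{[p]\setminus C}$,
and Lemma~\ref{lem:tangent} applies.
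\end{proof}

\begin{lemma}\label{lem:pos}
If $\Delta\notin\cN$, then $\ell_\Delta\notin\cT$ at every rich model. Under the
condition of Theorem~\ref{thm:if}(iii), $\ell_\Delta$ is not in the closed span
of the nuisance scores in $L^2(P)$ either.
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of a reduction.} Take $S$ and $a$ from
Lemma~\ref{lem:wit}. Let $D_0,\dots,D_k=D$ be the $+$-reduction to $S$, followed
in case (b) by the gap $\sigma$.

In case (a), choose $e$ on which $\cE_S$ vanishes but some $L_v$, $v\in S$, does
not. Put $C=S$ and $\xi=\sum_{v\in S}s_vR_v$, with typical $s$ scaled so that
$s_a=1$. In case (b), take $C$, $\xi$ and $w$ from the lemma, put $s_w=0$, and
choose $e$ with $\xi(e)=1$ on which $\cE_D$ vanishes. For the step that deletes
$w$, use a direction $e_w$ for $w$ in $S$.

Let $L=\sum_{v\in C}s_vL_v$. Then $L(e)\ne0$ in case (a), and $L(e_w)\ne0$ in
case (b). For each step leading to $S$ we have $\cE^+_{D_{i-1}}=\cE_{D_{i-1}}$,
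and hence $H_i=H_i^+\supseteq\cE_S^+$. So $L$ vanishes on the directions of
those steps.

\emph{Step 2: a linear constraint on $\cT$.} For a free node $v$ of a set $W$,
define the averaging operator
\[
 A_{W,v}\ell=J_v(\ell Q_W)/Q_{W\setminus v}.
\]
The functions $Q$ are bounded above and away from zero, and $m_v$ has a finite
first moment. So this operator is bounded on $\mathcal B$. By Fubini's theorem it
is an adjoint, hence weak$^*$ continuous.

Given a function $\ell_W$, obtain $\ell_{W\cap[v]}$ by applying these operators
to the nodes of $W$ after $v$, last node first. Start from $\ell_{[p]}=\ell$ and
$W_0=[a]$. With $W_i=D_i\cup B_i$, set
\[
 \ell_{W_i}=A_{D_{i-1},v_i}\ell_{D_{i-1}}\ \ (i\ge1),\qquad
 \ell_{D_i}=\ell_{W_i}-\beta_i,\qquad
 \beta_i=\sum_{v\in B_i}(\ell_{W_i\cap[v]}-\ell_{W_i\cap[v-1]}).
\]
The functions $\beta_i$ do not depend on $x_a$. The map
$\mathcal A:\ell\mapsto\ell_D$ is linear and weak$^*$ continuous.

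This recursion is the logarithmic derivative of the identities
\[
 Q_{W\setminus v}=J_vQ_W,\qquad Q_{D_i}=Q_{W_i}/Q_{B_i},\qquad
 Q_{B_i}=\prod_{v\in B_i}Q_{W_i\cap[v]}/Q_{W_i\cap[v-1]},
\]
which hold along every path that defines a nuisance score. For a nuisance score
$\ell$, the function $\mathcal A\ell$ is therefore the derivative of $\log Q_D$.
So it is invariant under translation along $e$. By continuity, $\mathcal A\ell$
has this invariance for every $\ell\in\cT$.

\emph{Step 3: the constraint at high frequencies.} Suppose that
$\ell=\ell_\Delta$ lies in $\cT$. Unwinding the recursion as in \eqref{eq:red}
gives
\[
 (q_D\,\mathcal A\ell)(x)=\int\big\{\dot q_{[a]}(x^0)-\beta(x,t)\,q_{[a]}(x^0)\big\}
 \pi(x,t)\,dt,\qquad \beta(x,t)=\sum_i\beta_i(x^i).
\]
Here $\dot q_{[a]}=-\sum_{v\le a}L_v\,\partial_{r_v}(Q_{[a]}\prod_{u\le a}m_u)$.
Use the coordinates $z=x_{[a-1]}$ and $\rho=R_a(x)$, and define $\nu_z$ by
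\eqref{eq:nu}, now with the weights of the true model. The Fourier transform of
$q_D\,\mathcal A\ell$ in $\rho$ is
\[
 G(\omega,z)=-\int\Big[\ii\omega L_a\hat Q_a+\sum_{v<a}L_v
 \Big(\partial_{r_v}\hat Q_a+\frac{m_v'}{m_v}\hat Q_a\Big)+\beta\hat Q_a\Big]\nu_z(dt),
\]
where all functions other than $\beta$ are evaluated at $x^0$.

The measure $q_{[a]}(x^0)\pi(x,t)\,dt/q_D(x)$ is the composition of the kernels
of the operators $A_{D_{i-1},v_i}$. This describes $\nu_z$ for fixed $z$, up to a
density that is bounded above and away from zero. Starting from $x$, move along
$e_k,\dots,e_1$ in turn, each time resetting $R_{v_i}$ to an independent draw
$\tau_i$ from $m_{v_i}$. The final point is $x^0$. In particular, $\nu_z$ has
finite first moments.

Put $\zeta=\xi-R_a$, which vanishes on $e_1,\dots,e_k$. Lemma~\ref{lem:limit} and
dominated convergence give
\[
 -\frac{c_Ne^{-\ii\omega_N\zeta(z)}}{\ii\omega_N}\,G(\omega_N,z)\ \longrightarrow\
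 \alpha_1(z):=\int(L\,d\,Q_{[a]\setminus C})(x^0)\,\nu_z(dt).
\]
By Step 2, each $G(\omega_N,\cdot)$ is invariant along $e$ almost everywhere.

\emph{Step 4: case (a).} Here $\zeta(e)=0$, so $\alpha_1$ is invariant along $e$.
Also $d=1$ and $L(x^0)=L(z)$, so $\alpha_1=L\alpha$, with $\alpha>0$ as in
\eqref{eq:alpha}. The limit in \eqref{eq:alpha}, applied to the true $q_D$, shows
that $\alpha$ is invariant along $e$ as well. Hence $L(e)=0$, a contradiction.

\emph{Step 5: case (b).} Here $\zeta(e)=1$. The Riemann--Lebesgue argument from
the proof of Theorem~\ref{thm:id} shows that $\alpha_1=0$ almost everywhere. Fix
$z$ at which this holds for all rational $u$ in
$d=e^{\ii uR_w}-\hat m_w(u)$.

Let $\tau$ be the draw for $w$ in the description of $\nu_z$. The moves made
afterwards leave $R_w$ fixed, so $R_w(x^0)=\tau$. The value $L(x^0)$ is affine in
the draws, and the coefficient of $\tau$ is $L(e_w)\ne0$. Indeed, $e_w$ leaves
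the other residuals of $S$ fixed, so $\tau$ does not alter the other moves within
the gap. The remaining moves leave $L$ fixed, by Step 1.

Integrating out the other draws gives
\[
 0=\alpha_1(z)=\int\{e^{\ii u\tau}-\hat m_w(u)\}\,\Gamma(\tau)\,m_w(\tau)\,d\tau ,
\]
where $\Gamma$ does not depend on $u$, and
$c|\tau|-c'\le|\Gamma(\tau)|\le c'(1+|\tau|)$ for some $c,c'>0$. By uniqueness of
Fourier transforms, $\Gamma m_w$ is a multiple of $m_w$. So $\Gamma$ is constant,
which contradicts the lower bound.

\emph{Step 6: finite variance.} Under the condition of
Theorem~\ref{thm:if}(iii), every nonparametric parent $u$ has $V_u=R_u$. Each
$H_{W,v}$ is then spanned by residuals. We may therefore take all directions
from the basis dual to $R_1,\dots,R_p$. Each $J_v$ then averages one coordinate
of the product measure $\prod_vm_v(R_v)$, with respect to which $P$ has a density
bounded above and away from zero. Hence $\mathcal A$ is bounded on $L^2(P)$. The
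invariance in Step 2 extends to the closed span of the nuisance scores in
$L^2(P)$, and Steps 3 to 5 are unchanged.
\end{proof}

\end{document}
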